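\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,times}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\T}{\mathbb{T}}
\newcommand{\cN}{\mathcal{N}}

\begin{document}

\title{Critical thresholds for estimating uncertainty in network driven sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Respondent-Driven Sample has to supply both an estimate and a measure of its error. This paper determines how much of the sampling distribution of the Volz-Heckathorn estimator can be learned from the sample itself. Each participant refers $m$ others, and the network ranges over a class with no small bottlenecks and second eigenvalue at most $\Lambda$. The main result is an infinite sequence of sharp thresholds. For every $k\ge2$, the $k$th moment of the error has a uniformly consistent estimator if $(m\Lambda^2)^k<m$, and has none if $(m\Lambda^2)^k>m$. In particular, the standard error can be estimated beyond the critical threshold $m\Lambda^2=1$, but only up to $m\Lambda^4=1$. The whole sampling distribution can be estimated if and only if $m\Lambda^2\le1$. Thus, no bootstrap is uniformly consistent once the central limit theorem fails.
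\end{abstract}

\section{Introduction}

A survey drawn from a sampling frame obtains its standard errors from its design. A survey that follows referrals cannot do this, because its variance depends on a social network that is almost entirely unobserved. The leading example is Respondent-Driven Sampling (RDS), which is widely used to measure HIV prevalence in hard-to-reach populations \cite{heck}. The usual point estimate is the Volz-Heckathorn estimator \cite{vh}. There is no agreement on how to measure its error.

The true distribution of this error is well understood under the Markov model. Let $m$ be the number of referrals per participant and let $\lambda_2$ be the second eigenvalue of the referral process. The design effect is bounded when $m\lambda_2^2<1$ and can diverge otherwise \cite{rohe}. Below this critical threshold, \cite{lirohe} proved central limit theorems. Above it, the limit depends on the seed \cite{yan}. This dichotomy goes back to \cite{ks}; see \cite{bpd} for general state spaces. Generalized least squares restores the usual rate when the covariance is known \cite{gls}. In simulations above the threshold, \cite{lirohe} found flat Q-Q plots and suggested that an interval adapted to this shape could be narrower than the normal interval. They cautioned that even the standard error is difficult to estimate.

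A large literature confirms that difficulty. The bootstrap of \cite{salg} underestimates the variance on empirical networks \cite{gs,verdery}. The tree bootstrap \cite{baraff} has a consistency result for $m$-trees \cite{green}, but overestimates the variance in simulations \cite{yauck}. The consistency result for the neighbourhood bootstrap assumes a central limit theorem and a growing number of seeds \cite{yauck}. Most recently, \cite{fellows} obtained good empirical calibration by fitting a hidden bottleneck to the correlations at tree distances two and three. To our knowledge, no earlier work gives a variance estimator that is uniformly consistent above the critical threshold, or a lower bound that applies to every variance estimator.

This paper gives both, and does so for every moment. Theorem \ref{thm:moments} shows that the moments of the error are lost one at a time as the second eigenvalue grows. The fourth moment is lost at $m^{-3/8}$, the third at $m^{-1/3}$, and the variance at $m^{-1/4}$. The thresholds for the higher moments accumulate at the critical value $m^{-1/2}$. Theorem \ref{thm:law} concludes that the sampling distribution can be estimated exactly in the range where the normal approximation holds. Theorem \ref{thm:two} shows that past $m^{-1/4}$, an arbitrarily large design effect can go unnoticed. Section \ref{sec:est} constructs estimators that attain the thresholds. The proofs are in the appendix.

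\section{Notation}

The sampling model is the tree indexed Markov process of \cite{bp}, as used in \cite{rohe,lirohe}. Let $G$ be a connected graph on $V=\{1,\dots,N\}$ with symmetric weights $w_{xx'}\ge0$; loops are allowed. Define $\deg(x)=\sum_{x'}w_{xx'}$ and $P_{xx'}=w_{xx'}/\deg(x)$. The stationary distribution is $\pi_x\propto\deg(x)$. The eigenvalues of $P$ are ordered as $1=\lambda_1\ge|\lambda_2|\ge\dots\ge|\lambda_N|$, and the eigenfunctions $f_1,\dots,f_N$ are orthonormal in $L^2(\pi)$. Write $\Pi f=E_\pi f$. The symbol $\|\cdot\|_q$ denotes the $L^q(\pi)$ norm of a function on $V$, or the $L^q$ norm of a random variable.

Fix an integer $m\ge2$. The referral tree $\T$ is the $m$-tree of height $h$, which has $n=(m^{h+1}-1)/(m-1)$ nodes. Its root is $0$, the parent of $\tau$ is $p(\tau)$, and the wave of $\tau$ is $|\tau|$. The seed $X_0$ has distribution $\pi$. Given the earlier waves, the $X_\tau$ in a wave are independent draws from the rows $X_{p(\tau)}$ of $P$. All limits are taken as $h\to\infty$.

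A \emph{population} is a network $G$ together with a node feature $y:V\to\mathbb{R}$. The target is $\mu=N^{-1}\sum_xy(x)$, and the Volz-Heckathorn estimator is
\[
\hat\mu=\frac{\sum_{\tau\in\T}y(X_\tau)/\deg(X_\tau)}{\sum_{\tau\in\T}1/\deg(X_\tau)}.
\]
This paper studies the estimation of
\[
M_k=E(\hat\mu-\mu)^k,\qquad s=\sqrt{M_2},\qquad F(t)=\Pr(\hat\mu-\mu\le t).
\]

\begin{definition}
For $0<\Lambda<1$, $0\le\beta<1$ and $B\ge4$, let $\cN(\Lambda,\beta,B)$ be the class of populations, of any size $N$, such that

(c1) $|\lambda_2|\le\Lambda$;

(c2) $\sum_{a:|\lambda_a|>\beta}f_a(x)^2\le B$ for all $x\in V$;

(c3) $0\le y\le1$, $\mathrm{var}_\pi(y)\ge1/B$, and $1/B\le N\pi_x\le B$ for all $x\in V$.
\end{definition}

Condition (c2) says that no slowly mixing eigenfunction concentrates on a small set of people. Section \ref{sec:examples} gives examples. In this class the bias of $\hat\mu$ is $o(s)$, so $s$ is asymptotically the standard error.

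\begin{remark}
The results below are uniform over the class. If the population were held fixed, then the sample would eventually contain every individual many times, and an analyst who recognized repeat participants would learn the whole network. Uniformity excludes this artifact of sampling with replacement. The same criterion is used by \cite{lp} for distributions after model selection.
\end{remark}

\section{Main Results}

For $k\ge2$, define
\[
\Lambda_k=m^{-(k-1)/(2k)},
\]
so that $\Lambda<\Lambda_k$ if and only if $(m\Lambda^2)^k<m$. These numbers decrease to $m^{-1/2}$. For $m=2$ they are $0.841,\,0.794,\,0.771,\dots$, with limit $0.707$.

The estimators in the positive results use only the tree, the sampled features and the sampled degrees. The negative parts of Theorems \ref{thm:moments} and \ref{thm:law} also cover estimators that use the identities $X_\tau$, the population size $N$, and external randomness.

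\begin{theorem}\label{thm:moments}
Let $k\ge2$ and write $\cN=\cN(\Lambda,\beta,B)$.

(a) Suppose that $\Lambda<\Lambda_k$ and $\beta<m^{-k/2}$. There are an estimator $\hat M_k$ and a constant $\kappa>0$ such that, for all large $h$,
\[
\sup_{\cN}\ \frac{E|\hat M_k-M_k|}{s^k}\le n^{-\kappa}.
\]

(b) Suppose that $\Lambda>\Lambda_k$ and $B\ge2^k$. There is a constant $c>0$ such that, for all large $h$, every estimator $\tilde M$ satisfies
\[
\sup_{\cN}\ \Pr\big(|\tilde M-M_k|\ge c\,s^k\big)\ge\frac13 .
\]
\end{theorem}

A bootstrap attempts to estimate the whole distribution $F$. The next theorem says when this is possible. Let $\Phi$ be the standard normal distribution function.

\begin{theorem}\label{thm:law}
Let $\beta<1/m$ and write $\cN=\cN(\Lambda,\beta,B)$.

(a) If $m\Lambda^2\le1$, then $\sup_{\cN}\sup_t|F(t)-\Phi(t/s)|\to0$. Moreover, the estimator $\hat F(t)=\Phi(t/|\hat M_2|^{1/2})$ satisfies $\sup_t|\hat F(t)-F(t)|\to0$ in probability, uniformly over $\cN$.

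(b) If $m\Lambda^2>1$ and $B$ is large enough in terms of $m$ and $\Lambda$, then there is a constant $c>0$ such that, for all large $h$, every estimator $\tilde F$ satisfies
\[
\sup_{\cN}\ \Pr\Big(\sup_t|\tilde F(t)-F(t)|\ge c\Big)\ge\frac13 .
\]
\end{theorem}

For a fixed population, the normal limit in part (a) is of the classical type in \cite{ks}. Its role here is to show that part (b) is sharp.

\begin{remark}
The proof of Theorem \ref{thm:moments}(b) compares two features on the same blockmodel, and these have identical $M_1,\dots,M_{k-1}$. So the conclusion holds even if all lower moments are given to the analyst. Likewise, Theorem \ref{thm:law}(b) holds even if the exact standard error is given.
\end{remark}

\begin{corollary}\label{cor}
Let $0<\alpha<1$. Under the conditions of Theorem \ref{thm:law}(a), the coverage of $\hat\mu\pm\Phi^{-1}(1-\alpha/2)|\hat M_2|^{1/2}$ tends to $1-\alpha$. Under the conditions of Theorem \ref{thm:moments}(a) with $k$ even, the coverage of $\hat\mu\pm(|\hat M_k|/\alpha)^{1/k}$ is at least $1-\alpha-o(1)$. Both statements are uniform over $\cN$.
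\end{corollary}

\subsection{Undetectable design effects}

For the variance, the failure in Theorem \ref{thm:moments}(b) can be by any factor. If $y$ is binary with $\mu=1/2$, then the design effect is $4nM_2$.

\begin{theorem}\label{thm:two}
Let $m^{-1/4}<\Lambda<1$ and $A>1$. For each large $h$ there are a blockmodel with two blocks and $\lambda_2=\Lambda$, and two binary features $y_-,y_+$ with mean $1/2$, with the following properties. Under $y_-$ the sampled features are independent. Under $y_+$ the design effect tends to $A$. If an estimator $\tilde M$ is computed from the sampled features and degrees, and $\tilde M/M_2\to1$ in probability under $y_-$, then
\[
\tilde M/M_2\to1/A\quad\text{in probability under }y_+ .
\]
\end{theorem}

\subsection{Networks that satisfy the conditions}\label{sec:examples}

In a blockmodel, $w_{xx'}$ depends only on the blocks of $x$ and $x'$. Eigenfunctions with nonzero eigenvalue are then constant on blocks. If every block has $\pi$-measure at least $1/B$, then (c2) holds with $\beta=0$. The blocks need not be observed, and $y$ need not be constant on them.

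More generally, suppose that $P_{xx'}\le B'\pi_{x'}$ for all $x,x'$. This includes the simple graphs with degrees of order $N$ that are considered in \cite{lirohe}. Then $\sum_a\lambda_a^2f_a(x)^2=(P^2)_{xx}/\pi_x\le B'$, so (c2) holds for every $\beta>0$ with $B\ge B'/\beta^2$.

The class also contains sparse networks. Take the tensor product of a fixed network with a regular expander whose nontrivial eigenvalues are at most $\beta$ in absolute value. Only the eigenfunctions of the fixed factor enter (c2). For any $\beta>0$, this gives arbitrarily large examples of bounded degree.

\section{Estimating the moments}\label{sec:est}

A short heuristic explains the thresholds. Consider a hidden bottleneck with eigenvalue $\lambda$ whose effect on $\hat\mu$ is comparable to the ordinary sampling noise. In a subtree rooted at wave $j$, its signal-to-noise ratio is $(m\lambda^2)^{-j}$. The information in that subtree about the $k$th moment of the signal is of order $(m\lambda^2)^{-jk}$. There are $m^j$ such subtrees, so their total information grows with $j$ exactly when $(m\lambda^2)^k<m$.

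The estimator collects this information by computing moments on subtrees and extrapolating them to the whole tree. It is in the spirit of subsampling \cite{pr} and of extrapolated bootstraps \cite{by}. Define the residuals
\[
\hat g_\tau=\frac{(y(X_\tau)-\hat\mu)/\deg(X_\tau)}{n^{-1}\sum_{\sigma\in\T}1/\deg(X_\sigma)} .
\]
Let $\T_{\sigma,\ell}$ consist of $\sigma$ and its descendants in the next $\ell$ waves. For $i+j\le h$, define
\[
\hat S_{\sigma,\ell}=m^{-\ell}\sum_{\tau\in\T_{\sigma,\ell}}\hat g_\tau,\qquad
\hat W_{ij}=m^{-j}\sum_{|\sigma|=j}\hat S_{\sigma,h-i-j}^{\,k}.
\]
Thus $\hat W_{ij}$ is an empirical $k$th moment over the subtrees that start at wave $j$ and stop $i$ waves before the last. For a polynomial $R(u,v)=\sum_{i,j}R_{ij}u^iv^j$, define
\begin{equation}\label{eq:est}
\hat M_k=(m^h/n)^k\sum_{i,j}R_{ij}\hat W_{ij}.
\end{equation}

The proof shows that the array $\hat W_{ij}$ has three parts. The signal is a mixture of geometric arrays $u^{i+j}$ with $|u|\ge\Lambda^{-k}$. The seed adds a mixture of arrays $u^i(\lambda u)^j$ with $|\lambda|\le\Lambda$. The rest is noise, which grows like $m^{ki/2}m^{(k-1)j/2}$. The polynomial must keep the first part and remove the other two. Both indices are needed, because with $i=0$ the effect of the seed can imitate the signal.

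Enlarging $\Lambda$ enlarges the class, so suppose that $m^{-1/2}<\Lambda<\Lambda_k$. Then $m^{(k-1)/2}<\Lambda^{-k}$, and we can fix $u_*,v_*$ with
\begin{equation}\label{eq:radii}
u_*>m^{k/2},\qquad u_*/\sqrt m<v_*<\Lambda^{-k}.
\end{equation}
This is the only use of the condition $\Lambda<\Lambda_k$. Define
\[
H(u,v)=\frac{2(v^2-\Lambda^2u^2)}{1-\Lambda^2}(\Lambda^kv)^{2L}-1 .
\]
Fix the integer $L$ so large that $|H+1|\le1/4$ for all complex $|u|\le u_*$ and $|v|\le v_*$. Fix $b\ge2$ with $|H|\le b$ on $[-u_*,u_*]^2$. For an integer $J\ge1$, take
\begin{equation}\label{eq:R}
R=p_J(H/b),\qquad p_J(z)=\frac{\int_{-1}^z(1-t^2)^J\,dt}{\int_{-1}^1(1-t^2)^J\,dt}.
\end{equation}
The degree of $R$ is $(2J+1)(2L+2)$, and it is required to be at most $h$.

\begin{proposition}\label{prop}
Suppose that $m^{-1/2}<\Lambda<\Lambda_k$ and $\beta<m^{-k/2}$. There are constants $C>1$ and $\theta\in(0,1)$, not depending on $h$ or $J$, such that on $\cN(\Lambda,\beta,B)$ the estimator \eqref{eq:est} satisfies
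\[
E|\hat M_k-M_k|\le C\big(\theta^J+C^J\theta^h\big)s^k .
\]
\end{proposition}

Taking $J=\lfloor\kappa_0h\rfloor$ for a small $\kappa_0>0$ gives Theorem \ref{thm:moments}(a). Any choice with $J\to\infty$ and $J/h\to0$ is uniformly consistent and requires no knowledge of $\beta$ or $B$.

\section{Discussion}

The results divide RDS into three regimes. When $m\Lambda^2\le1$, normal intervals with an estimated standard error are valid. When $m\Lambda^2>1$ and $m\Lambda^4<1$, the standard error and finitely many further moments can be estimated, but the distribution cannot. In this regime the shape observed by \cite{lirohe} can be exploited in part, for instance through the fourth moment when $\Lambda<m^{-3/8}$. When $m\Lambda^4>1$, even the standard error cannot be estimated.

The underestimation of variance in RDS is usually traced to the assumption that $y(X_\tau)$ is itself a Markov process \cite{verdery,lirohe,fellows}. Theorem \ref{thm:moments}(a) shows that this assumption can be dropped when $m\Lambda^4<1$. Theorem \ref{thm:two} shows that no richer model removes the problem when $m\Lambda^4>1$. The features in that theorem are only weakly related to the hidden blocks, so the result does not conflict with good performance on strong bottlenecks.

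The results have several limitations. Theorem \ref{thm:moments} does not decide the single value $\Lambda=\Lambda_k$. The polynomial \eqref{eq:R} was chosen for a short proof, and its degree is too large for the number of waves in a typical study. We do not know whether the same thresholds hold without (c2). Finally, the theorems concern $m$-trees, a stationary seed, and sampling with replacement. Irregular referral trees are the natural next case.

\appendix

\section{Proof of Proposition \ref{prop} and Theorem \ref{thm:moments}(a)}

The proof bounds the moments of the subtree sums, shows that their conditional moments are nearly mixtures of geometric sequences, and then applies the polynomial $R$. The constants $C<\infty$, $c>0$ and $\theta\in(0,1)$ may change from line to line. They never depend on $h$, on $J$, or on the population in the class.

\subsection{Moments of the subtree sums}

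This subsection uses only (c1)--(c3) and $\beta<m^{-k/2}$. Fix any $\rho$ with
\[
\max(\beta^{1/k},1/m)<\rho<m^{-1/2}.
\]
Define $\omega(x)=1/(N\pi_x)$ and $g=(y-\mu)\omega$. Then $\Pi\omega=1$, $\Pi g=0$, $|g|\le B$ and $\|g\|_2^2\ge B^{-3}$. Let
\[
S_{\sigma,\ell}=m^{-\ell}\sum_{\tau\in\T_{\sigma,\ell}}g(X_\tau),\qquad S_\ell=S_{0,\ell},\qquad \bar\omega=\frac1n\sum_{\tau\in\T}\omega(X_\tau).
\]
With this notation,
\begin{equation}\label{eq:ratio}
\hat\mu-\mu=\frac{m^h}{n}\,\frac{S_h}{\bar\omega},\qquad \frac12\le\frac{m^h}{n}\le1,\qquad\frac1B\le\bar\omega\le B .
\end{equation}
The conditional mean $\phi_\ell(x)=E(S_\ell\mid X_0=x)$ equals $\psi_\ell(P)g$, where $\psi_\ell(\lambda)=\sum_{t=0}^\ell m^{t-\ell}\lambda^t$.

For a function $f$, write $\Delta f(\tau)=f(X_\tau)-Pf(X_{p(\tau)})$. In breadth-first order these are martingale differences, with second moment $\|f\|_2^2-\|Pf\|_2^2$. Conditioning on successive waves gives
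\begin{align}
S_\ell&=\phi_\ell(X_0)+\sum_{t=1}^\ell m^{-t}\sum_{|\tau|=t}\Delta\phi_{\ell-t}(\tau),\label{eq:mart}\\
m^{-j}\sum_{|\sigma|=j}f(X_\sigma)&=P^jf(X_0)+\sum_{t=1}^jm^{-t}\sum_{|\tau|=t}\Delta(P^{j-t}f)(\tau).\label{eq:wave}
\end{align}
Define $s_\ell^2=\sum_{t=0}^\ell m^{-t}\|\phi_{\ell-t}\|_2^2$. By \eqref{eq:mart}, $(1-\Lambda^2)s_\ell^2\le ES_\ell^2\le s_\ell^2$. The sequence $m^\ell s_\ell^2=\sum_{t\le\ell}m^t\|\phi_t\|_2^2$ is nondecreasing and starts at $\|g\|_2^2$. Together with \eqref{eq:ratio}, this gives
\begin{equation}\label{eq:scale}
cs_h\le s\le Cs_h,\qquad s_\ell\ge cm^{-\ell/2},\qquad s_{h-d}\le m^{d/2}s_h .
\end{equation}

\begin{lemma}\label{lem:mom}
Define
\[
\phi_\ell^\circ=\sum_{a\ge2:\,|\lambda_a|>\rho}\frac{\lambda_a^{\ell+1}}{\lambda_a-1/m}\langle g,f_a\rangle_\pi f_a .
\]
Then $\|\phi_\ell-\phi_\ell^\circ\|_{2k}\le C\rho^\ell$ and $\|S_\ell\|_{2k}\le Cs_\ell$.
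\end{lemma}

\begin{proof}
By (c2), at most $B$ indices have $|\lambda_a|>\beta$, and each of them has $|f_a|\le\sqrt B$. If $|\lambda|>\rho$, then
\[
\psi_\ell(\lambda)=\frac{\lambda^{\ell+1}-m^{-\ell-1}}{\lambda-1/m},
\]
and the denominator is bounded away from zero. If $|\lambda|\le\rho$, then $|\psi_\ell(\lambda)|\le C\rho^\ell$. It remains to treat the projection $g'$ of $g$ on the eigenfunctions with $|\lambda_a|\le\beta$. It differs from $g$ by at most $B$ bounded terms, so $\|g'\|_\infty\le C$. Hence
\[
\|P^tg'\|_{2k}\le\|P^tg'\|_2^{1/k}\|P^tg'\|_\infty^{1-1/k}\le C\rho^t,
\]
and $\|\psi_\ell(P)g'\|_{2k}\le C\rho^\ell$. This proves the first claim.

By (c2) and the Cauchy-Schwarz inequality, $\|\phi_\ell^\circ\|_\infty\le\sqrt B\|\phi_\ell^\circ\|_2$. Therefore $\|\phi_\ell\|_{2k}\le C\|\phi_\ell\|_2+C\rho^\ell$. Martingale differences satisfy $\|\sum_i\xi_i\|_{2k}^2\le C_k\sum_i\|\xi_i\|_{2k}^2$, by the inequalities of Burkholder \cite{burk} and Minkowski. Applying this to \eqref{eq:mart} gives
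\[
\|S_\ell\|_{2k}^2\le Cs_\ell^2+C\sum_{t\le\ell}m^{-t}\rho^{2(\ell-t)}\le Cs_\ell^2+Cm^{-\ell}\le Cs_\ell^2 .\qedhere
\]
\end{proof}

\subsection{The polynomial}

For the rest of this appendix, assume the conditions of Proposition \ref{prop}. For complex $u\ne0$, let $\angle u\in[0,\pi/2]$ be the angle between $u$ and the real axis.

\begin{lemma}\label{lem:poly}
There is a $\delta>0$ such that the following holds with $\eta=C\theta^J$. If $\Lambda^{-k}\le|u|\le u_*$, $\angle u\le k\delta$ and $\lambda\in[-\Lambda,\Lambda]$, then
\[
|R(u,u)-1|\le\eta\qquad\text{and}\qquad|R(u,\lambda u)|\le\eta .
\]
Moreover, $\sum_{i,j}|R_{ij}|u_*^iv_*^j\le\eta$ and $\sum_{i,j}|R_{ij}|u_*^{i+j}\le C^J$.
\end{lemma}

\begin{proof}
The open set $\{z:|1-z^2|<1\}$ has the two components $\Omega_\pm=\{\pm\sqrt{1-\xi}:|\xi|<1\}$, which lie in the right and left half planes. The point $\pm\sqrt{1-\xi}$ is joined to $\pm1$ by the path $z=\pm\sqrt{1-t\xi}$, $0\le t\le1$, on which $|1-z^2|\le|\xi|$. The denominator in \eqref{eq:R} is at least $2/(J+1)$. So $|p_J-1|\le C\theta^J$ on each compact subset of $\Omega_+$, and $|p_J|\le C\theta^J$ on each compact subset of $\Omega_-$.

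For real $u$ with $\Lambda^{-k}\le|u|\le u_*$,
\[
H(u,u)/b\in[1/b,1]\subset\Omega_+,\qquad H(u,\lambda u)/b\in[-1,-1/b]\subset\Omega_- .
\]
By compactness, these values stay in compact subsets of $\Omega_\pm$ when $\angle u\le k\delta$ and $\delta$ is small. This gives the first two bounds.

If $|u|\le u_*$ and $|v|\le v_*$, then $|H+1|\le1/4$. So $\mathrm{Re}\,H<0$, $\mathrm{Re}(H^2)\ge1/2$ and $|H|^4\le3$. It follows that
\[
|1-H^2/b^2|^2\le1-b^{-2}+3b^{-4}<1 .
\]
Hence $|R|\le C\theta^J$ on this polydisc. Cauchy's estimate gives $|R_{ij}|u_*^iv_*^j\le C\theta^J$, and there are $O(J^2)$ coefficients. This gives the third bound. The fourth follows because $R$ has degree $O(J)$.
\end{proof}

\subsection{Conditional moments as mixtures of geometric sequences}

Choose $\zeta>\sqrt m$ so close to $\sqrt m$ that
\begin{equation}\label{eq:zeta}
\zeta^k\le u_*,\qquad\zeta<m^{2/3},\qquad\zeta^2\Lambda^{2/k}<m .
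\end{equation}
Then choose $\rho$ as above, with $\rho>1/\zeta$ in addition. For $1\le r\le k$, define
\[
K_r=\{u\in\mathbb{C}:\Lambda^{-r}\le|u|\le\rho^{-r},\ \angle u\le r\delta\}.
\]
Note that $K_rK_{r'}\subset K_{r+r'}$, that $m$ is an interior point of $K_2$, and that Lemma \ref{lem:poly} applies to every $u\in K_k$.

\begin{definition}
A sequence $(A_d)_{d\ge0}$ of functions on $V$, depending on $h$ and on the population, is \emph{regular of order $r$} if
\begin{equation}\label{eq:reg}
A_d=\int_{K_r}u^d\,d\chi(u)+e_d,\qquad\|e_d\|_{2k/r}\le C\theta^h\zeta^{rd}\quad\text{for all }d\ge0,
\end{equation}
where $\chi$ is a $\mathbb{C}^V$-valued measure whose total variation in the norm $\|\cdot\|_{2k/r}$ is at most $C$.
\end{definition}

Regularity of order $r$ is preserved by fixed linear combinations, by the shift $d\mapsto d+1$, and by applying $P$ or $\Pi$. If $r+r'\le k$, then the pointwise product of regular sequences of orders $r$ and $r'$ is regular of order $r+r'$. To see this, push the product of the two measures forward under $(u,u')\mapsto uu'$. H\"older's inequality bounds its total variation. It also bounds the remaining terms, because the integral in \eqref{eq:reg} has norm at most $C\zeta^{rd}$.

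Define
\[
A^{(r)}_d(x)=s_h^{-r}E(S_{h-d}^r\mid X_0=x)\quad\text{for }d\le h,\qquad A_d^{(r)}=0\quad\text{for }d>h .
\]

\begin{lemma}\label{lem:reg}
For $1\le r\le k$, the sequence $A^{(r)}$ is regular of order $r$.
\end{lemma}

\begin{proof}
For $r=1$, let $\chi$ put the $a$th term of $\phi_h^\circ/s_h$ at the point $1/\lambda_a\in K_1$. There are at most $B$ terms. By orthogonality and (c2), each is bounded by $\sqrt B\|\phi_h^\circ\|_2/s_h\le C$. For $d\le h$ the integral in \eqref{eq:reg} equals $\phi^\circ_{h-d}/s_h$. By Lemma \ref{lem:mom} and \eqref{eq:scale}, the error is then at most
\begin{equation}\label{eq:err}
C\rho^{h-d}/s_h\le C(\rho\sqrt m)^h\zeta^d .
\end{equation}
For $d>h$ the error is at most $C\rho^{-d}\le C(\rho\zeta)^{-h}\zeta^d$. Thus $A^{(1)}$ is regular. Since $1/m<\rho$, the bound \eqref{eq:err} also shows that $g_d=s_h^{-1}m^{d-h}g\,1\{d\le h\}$ is regular of order one, with $\chi=0$.

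Let $r\ge2$ and assume the claim for all smaller orders. For $\ell\ge1$,
\[
S_\ell=m^{-\ell}g(X_0)+m^{-1}\sum_{|\sigma|=1}S_{\sigma,\ell-1},
\]
and the $m$ subtree sums are independent given $X_0$. Expanding the $r$th power gives
\begin{equation}\label{eq:rec}
A^{(r)}_d=m^{1-r}PA^{(r)}_{d+1}+U_d .
\end{equation}
Here $U_d$ is a fixed linear combination of products of total order $r$, whose factors are $g_d$ and $PA^{(r')}_{d+1}$ with $1\le r'<r$. The identity also holds for $d=h$, where it reads $A_h^{(r)}=g_h^r$, and for $d>h$, where all terms vanish. By induction, $U$ is regular of order $r$. Let $\chi_U$ and $e^U$ be its measure and its error.

Suppose that $r\ge3$. Iterating \eqref{eq:rec} gives
\[
A_d^{(r)}=\sum_{t\ge0}m^{(1-r)t}P^tU_{d+t}.
\]
This has the form \eqref{eq:reg}, with measure $\sum_tm^{(1-r)t}u^tP^t\,d\chi_U(u)$ and error $\sum_tm^{(1-r)t}P^te^U_{d+t}$. Both series obey the required bounds, because $m^{1-r}\zeta^r<1$ by \eqref{eq:zeta}.

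Suppose that $r=2$. Then
\[
(I-\Pi)A_d^{(2)}=\sum_{t\ge0}m^{-t}(P^t-\Pi)U_{d+t}.
\]
The operator $P^t-\Pi$ has norm at most $\Lambda^t$ on $L^2(\pi)$ and at most $2$ on $L^\infty(\pi)$. By Riesz-Thorin interpolation, its norm on $L^k(\pi)$ is at most $2\Lambda^{2t/k}$. The last inequality in \eqref{eq:zeta} now shows, as before, that $(I-\Pi)A^{(2)}$ is regular.

For the mean, solve \eqref{eq:rec} in the other direction:
\[
\Pi A^{(2)}_d=m^d\,\Pi A_0^{(2)}-m\sum_{t<d}m^{d-1-t}\,\Pi U_t .
\]
The first term is regular, because $0\le\Pi A_0^{(2)}\le1$ and $m\in K_2$. The errors $e^U_t$ contribute at most $C\theta^h\zeta^{2d}$, because $\zeta^2>m$. Finally, fix $\epsilon_0>0$ such that $K_2$ contains the disc $|z-m|\le2\epsilon_0$. Then
\[
\sum_{t<d}m^{d-1-t}u^t=
\begin{cases}
\dfrac{u^d-m^d}{u-m}&\text{if }|u-m|\ge\epsilon_0,\\[2ex]
\displaystyle\frac1{2\pi\mathrm{i}}\oint_{|z-m|=2\epsilon_0}\frac{z^d\,dz}{(z-u)(z-m)}&\text{if }|u-m|<\epsilon_0 .
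\end{cases}
\]
For each $u\in K_2$, the right side is the integral of $z^d$ against a measure on $K_2$ that does not depend on $d$ and has total variation at most $2/\epsilon_0$. Integrating against $\Pi\,d\chi_U(u)$ completes the proof.
\end{proof}

\subsection{The extrapolation}

\begin{proof}[\textbf{Proof of Proposition \ref{prop}}]
Write $A=A^{(k)}$, and let $\chi$ and $e$ be as in \eqref{eq:reg}. At order $k$, the norm in that definition is $\|\cdot\|_2$. First consider the array $W_{ij}=m^{-j}\sum_{|\sigma|=j}S_{\sigma,h-i-j}^k$, which uses $g$ in place of the residuals. Define $Z_{ij}$ by
\[
s_h^{-k}W_{ij}=m^{-j}\sum_{|\sigma|=j}A_{i+j}(X_\sigma)+Z_{ij}.
\]
Given the waves up to $j$, the term $Z_{ij}$ is an average of $m^j$ independent centered variables. By Lemma \ref{lem:mom}, \eqref{eq:scale} and \eqref{eq:radii},
\[
\|Z_{ij}\|_2\le Cm^{-j/2}m^{k(i+j)/2}\le Cu_*^iv_*^j .
\]
Hence $\|\sum R_{ij}Z_{ij}\|_2\le C\eta$. Apply \eqref{eq:wave} to the other term, and note that $\Delta$ vanishes on constants. This gives
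\begin{equation}\label{eq:three}
\Big\|s_h^{-k}\sum_{i,j}R_{ij}W_{ij}-\Pi A_0\Big\|_2\le\Big|\sum_{i,j}R_{ij}\Pi A_{i+j}-\Pi A_0\Big|+\sum_{t\ge0}m^{-t/2}\|G_t\|_2+C\eta,
\end{equation}
where
\[
G_t=\sum_i\sum_{j\ge t}R_{ij}(P^{j-t}-\Pi)A_{i+j}.
\]

Insert \eqref{eq:reg} into the right side of \eqref{eq:three}. Since $\zeta^k\le u_*$, the last bound of Lemma \ref{lem:poly} shows that the errors $e_d$ contribute at most $C^J\theta^h$ in total. The measure contributes
\[
\Big|\int\big(R(u,u)-1\big)\,\Pi\,d\chi(u)\Big|\le C\eta
\]
to the first term. It contributes $\int Q_t(u,P)(I-\Pi)\,d\chi(u)$ to $G_t$, where
\[
Q_t(u,\lambda)=u^t\sum_i\sum_{j\ge t}R_{ij}u^i(\lambda u)^{j-t}.
\]
We claim that $|Q_t(u,\lambda)|\le2\eta(u_*/v_*)^t$ for $u\in K_k$ and $\lambda\in[-\Lambda,\Lambda]$. Put $v=\lambda u$. If $|v|\le v_*$, this follows from the third bound of Lemma \ref{lem:poly}. If $|v|>v_*$, write
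\[
Q_t(u,\lambda)=u^t\Big(v^{-t}R(u,v)-\sum_i\sum_{j<t}R_{ij}u^iv^{j-t}\Big)
\]
and use the second and third bounds. This proves the claim. By the spectral theorem, the same bound holds for the norm of $Q_t(u,P)(I-\Pi)$ on $L^2(\pi)$. The sum over $t$ in \eqref{eq:three} converges, because $u_*<\sqrt m\,v_*$. Since $\Pi A_0=s_h^{-k}ES_h^k$, we obtain
\begin{equation}\label{eq:oracle}
\Big\|\sum_{i,j}R_{ij}W_{ij}-ES_h^k\Big\|_2\le C(\eta+C^J\theta^h)s_h^k .
\end{equation}

It remains to pass to the residuals. They satisfy $\bar\omega\hat g_\tau=g(X_\tau)-(\hat\mu-\mu)\omega(X_\tau)$. Hence
\[
|\bar\omega\hat S_{\sigma,\ell}-S_{\sigma,\ell}|\le2B|\hat\mu-\mu|\le C|S_h| .
\]
The binomial theorem, H\"older's inequality, Lemma \ref{lem:mom} and \eqref{eq:scale} give
\[
\|\bar\omega^k\hat W_{ij}-W_{ij}\|_2\le Cm^{(k-1)(i+j)/2}s_h^k\le Cu_*^iv_*^js_h^k .
\]
So \eqref{eq:oracle} also holds with $\bar\omega^k\hat W_{ij}$ in place of $W_{ij}$.

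Finally, apply \eqref{eq:mart} to $\omega-1$ in place of $g$. Since $m\Lambda^2>1$,
\[
\|\bar\omega-1\|_2^2\le C\sum_{t\le h}m^{-t}\Lambda^{2(h-t)}\le C\Lambda^{2h}.
\]
As $\bar\omega\in[1/B,B]$, it follows that $\|\bar\omega^{-k}-1\|_2\le C\Lambda^h$. By \eqref{eq:ratio} and the Cauchy-Schwarz inequality,
\begin{equation}\label{eq:lin}
\big|M_k-(m^h/n)^kES_h^k\big|\le C\Lambda^hs_h^k .
\end{equation}
(The same argument with exponent one gives $|M_1|\le C\Lambda^hs_h$.) Dividing the residual version of \eqref{eq:oracle} by $\bar\omega^k$ gives
\[
E\big|\hat M_k-(m^h/n)^kES_h^k\big|\le C(\eta+C^J\theta^h+\Lambda^h)s_h^k .
\]
These two bounds and \eqref{eq:scale} prove the proposition.
\end{proof}

\section{Proof of Theorem \ref{thm:moments}(b)}\label{app:lower}

The proof uses two distributions whose first $k-1$ moments agree. This is a standard device for lower bounds in mixture models; see \cite{lns,wy}. The new difficulty is that the mixing variable is inherited along the tree. It is handled by a recursion for likelihood ratios of the kind used by \cite{jm}, extended here to complex values of the hidden state. Throughout, $\gamma=\sqrt m\,\Lambda$. The hypothesis $\Lambda>\Lambda_k$ says that $\gamma^k>\sqrt m$.

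\subsection{Two populations}

Divide $V$ into $2^{k-1}$ equal blocks, indexed by $z\in\{-1,1\}^{k-1}$, and define
\[
w_{xx'}=1-\Lambda+2^{k-1}\Lambda\,1\{x\text{ and }x'\text{ are in the same block}\}.
\]
Every degree equals $N$. A referral is uniform on the current block with probability $\Lambda$, and is uniform on $V$ otherwise. The eigenvalues of $P$ are $1$, $\Lambda$ and $0$. Give block $z$ the \emph{color}
\[
c_\pm(z)=\frac{z_1+\dots+z_{k-1}\pm z_1\cdots z_{k-1}}{k}\in[-1,1].
\]
Let $\nu_\pm$ be the distribution of $c_\pm(z)$ for uniform $z$. Any $k-1$ of the $k$ signs in the numerator are independent and fair. So $\nu_+$ and $\nu_-$ are centered, their moments agree up to order $k-1$, and the $k$th moment of $\nu_+$ exceeds that of $\nu_-$ by $2k!/k^k$.

Let $\epsilon\in(0,1/2]$ be rational. Let $y_\pm$ equal one on a fraction $(1+\epsilon c_\pm(z))/2$ of block $z$, and zero on the rest. This is possible for arbitrarily large $N$. Both populations have $\mu=1/2$ and belong to $\cN(\Lambda,0,2^k)$, which is contained in $\cN(\Lambda,\beta,B)$.

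The observations $Y_\tau=2y_\pm(X_\tau)-1$ can be generated as follows. The root is \emph{fresh}, and every other node is fresh with probability $1-\Lambda$, independently. A fresh node draws a color from $\nu_\pm$. Every other node inherits the color of its parent. Given the colors $c_\tau$, the signs $Y_\tau$ are independent with means $\epsilon c_\tau$. Denote the law of $(Y_\tau)_{\tau\in\T}$ by $\mathbb{P}_\pm$.

\subsection{The samples are close in distribution}

Let $q_\ell(c)$ be the probability mass function of the signs on an $m$-tree of height $\ell$, when the root has color $c$ and the other fresh colors come from $\nu_-$. Let $\bar q_\ell=\int q_\ell(c)\,d\nu_-(c)$. Write $Y_0$ for the sign at the root and $Y^1,\dots,Y^m$ for the signs in the $m$ subtrees. Then $q_0(c)=(1+\epsilon cY_0)/2$ and
\[
q_\ell(c)=\frac{1+\epsilon cY_0}{2}\prod_{i=1}^m\Big(\Lambda q_{\ell-1}(c;Y^i)+(1-\Lambda)\bar q_{\ell-1}(Y^i)\Big).
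\]
This defines $q_\ell(c)$ as a polynomial in $c\in\mathbb{C}$, whose total mass is one for every $c$. Define $D_\ell(c)=q_\ell(c)/\bar q_\ell-1$. It has mean zero under $\bar q_\ell$. Let $\|D_\ell(c)\|$ be its norm in $L^2(\bar q_\ell)$.

\begin{lemma}\label{lem:disc}
There is a constant $t_0\in(0,1/2]$, depending only on $m$, $k$ and $\Lambda$, such that the following holds. If $r\ge1$ and $\epsilon r\gamma^\ell\le t_0$, then $\|D_\ell(c)\|\le1$ for all complex $c$ with $|c|\le r$.
\end{lemma}

\begin{proof}
Let $x_j=\sup_{|c|\le r}\|D_j(c)\|$, so that $x_0=\epsilon r$. We first show that if $e=\max(\epsilon r,x_{j-1})\le1$, then
\begin{equation}\label{eq:x}
x_j\le\gamma x_{j-1}+C_1(\epsilon r+x_{j-1}^2).
\end{equation}
Work under the product measure in which $Y_0$ is a fair sign and each $Y^i$ has law $\bar q_{j-1}$. Define
\[
\xi_0(c)=\epsilon cY_0,\qquad\xi_i(c)=\Lambda D_{j-1}(c;Y^i)\quad(1\le i\le m).
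\]
These $m+1$ random functions are independent and centered. They satisfy $\|\xi_i(c)\|_2\le e$ for $|c|\le r$, and $\int\xi_i\,d\nu_-=0$. The density of $q_j(c)$ with respect to the product measure is
\[
\prod_{i=0}^m(1+\xi_i(c))=1+\sum_{i=0}^m\xi_i(c)+Z(c),
\]
where $Z(c)$ is the sum of the products of two or more distinct factors. By independence, $\|Z(c)\|_2\le Ce^2$. The density of $\bar q_j$ is $1+\bar Z$, where $\bar Z=\int Z\,d\nu_-$. Therefore
\[
\|D_j(c)\|=\Big\|\frac{\sum_i\xi_i(c)+Z(c)-\bar Z}{\sqrt{1+\bar Z}}\Big\|_2 .
\]

Every atom $c'$ of $\nu_-$ has mass at least $2^{1-k}$, so $-1\le D_{j-1}(c')\le2^{k-1}$. In particular, $1+\bar Z\ge(1-\Lambda)^m/2$. It follows that $|(1+\bar Z)^{-1/2}-1|\le C|\bar Z|$, and hence
\[
\|D_j(c)\|\le\Big\|\sum_i\xi_i(c)\Big\|_2+C\sum_i\|\xi_i(c)\bar Z\|_2+Ce^2 .
\]
The first term is at most $\epsilon r+\gamma x_{j-1}$. For the second, fix $i$. Each product in $\bar Z$ contains a factor $\xi_{i'}(c')$ with $i'\ne i$, and its other factors are bounded by $2^{k-1}$. Independence gives $\|\xi_i(c)\bar Z\|_2\le Ce^2$. This proves \eqref{eq:x}.

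Put $C_2=2+C_1/(\gamma-1)$. Choose $t_0$ so that $C_2t_0\le1$ and $C_1C_2^2t_0\le\gamma-1$. Let $z_j=x_j/(\epsilon r\gamma^j)$, so that $z_0=1$. Suppose that $j\le\ell$ and $z_i\le C_2$ for all $i<j$. Then $x_i\le1$ for $i<j$, and summing \eqref{eq:x} gives
\[
z_j\le1+C_1\sum_{i=1}^j\gamma^{-i}+C_1C_2^2\,\epsilon r\sum_{i=1}^j\gamma^{i-2}\le1+\frac{C_1}{\gamma-1}+\frac{C_1C_2^2t_0}{\gamma-1}\le C_2 .
\]
By induction, $x_\ell\le C_2t_0\le1$.
\end{proof}

\begin{lemma}\label{lem:tv}
If $\epsilon\gamma^h\le t_0/2$, then the total variation distance between $\mathbb{P}_+$ and $\mathbb{P}_-$ is at most $C(\epsilon\gamma^h)^k$.
\end{lemma}

\begin{proof}
For $\ell\le h$, apply Lemma \ref{lem:disc} with $r=t_0/(\epsilon\gamma^\ell)\ge2$. By Cauchy's estimate, the coefficient of $c^i$ in $D_\ell(c)$ has norm at most $r^{-i}$. The first $k-1$ moments of $\nu_\pm$ agree, and $\int D_\ell\,d\nu_-=0$. Thus
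\begin{equation}\label{eq:chi}
\Big\|\int D_\ell\,d\nu_+\Big\|\le2\sum_{i\ge k}r^{-i}\le4\big(\epsilon\gamma^\ell/t_0\big)^k .
\end{equation}
The square of the left side is the chi-square divergence of $\int q_\ell\,d\nu_+$ from $\bar q_\ell$.

Let $\mathrm{Hel}(q,q')^2=\sum(\sqrt q-\sqrt{q'})^2$. The metric $\mathrm{Hel}$ dominates total variation. Its square is jointly convex, is subadditive over products, and is at most the chi-square divergence.

Let $\mathbb{Q}_j$ be the law of the signs when fresh nodes use $\nu_+$ in the waves before $j$, and $\nu_-$ from wave $j$ on. Then $\mathbb{Q}_0=\mathbb{P}_-$ and $\mathbb{Q}_{h+1}=\mathbb{P}_+$. To compare $\mathbb{Q}_j$ with $\mathbb{Q}_{j+1}$, condition on the colors and signs before wave $j$, and on which nodes of wave $j$ are fresh. These have the same distribution in both models. The $m^j$ subtrees rooted at wave $j$ are then independent. A subtree whose root is not fresh has the same law in both models. A subtree with a fresh root has law $\bar q_{h-j}$ in one model and $\int q_{h-j}\,d\nu_+$ in the other. By \eqref{eq:chi},
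\[
\mathrm{Hel}(\mathbb{P}_-,\mathbb{P}_+)\le\sum_{j=0}^h\mathrm{Hel}(\mathbb{Q}_j,\mathbb{Q}_{j+1})\le4\Big(\frac{\epsilon\gamma^h}{t_0}\Big)^k\sum_{j\ge0}\big(\sqrt m\,\gamma^{-k}\big)^j .
\]
The series converges because $\gamma^k>\sqrt m$.
\end{proof}

\subsection{The moments are far apart}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:moments}(b)}]
Fix a small $t_1>0$ and choose a rational $\epsilon$ with $t_1/2\le\epsilon\gamma^h\le t_1$. By Lemma \ref{lem:tv}, $t_1$ can be chosen so that $\mathbb{P}_+$ and $\mathbb{P}_-$ are within $1/6$ in total variation for every $h$.

Let $T=\sum_\tau Y_\tau$, so that $\hat\mu-\mu=T/(2n)$. Call the set of nodes that take their color from a given fresh node, including that node, a \emph{cluster}. Expand $T^k$ and use $Y_\tau^2=1$. Given the clusters, the expected product of $i$ distinct signs is $\epsilon^i$ times a product of moments of $\nu_\pm$ whose orders sum to $i$. This differs between the two populations only if $i=k$ and all $k$ nodes lie in one cluster. So the moments of $T$ of order less than $k$ agree, and
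\[
E_+T^k-E_-T^k=\frac{2k!}{k^k}\,\epsilon^k\,E\sum_{\text{clusters }\mathcal{C}}|\mathcal{C}|(|\mathcal{C}|-1)\cdots(|\mathcal{C}|-k+1).
\]
The cluster of the root has expected size at least $(m\Lambda)^h$. By Jensen's inequality, the expectation on the right is at least $((m\Lambda)^h-k)_+^k$. Since $\epsilon(m\Lambda)^h\ge t_1m^{h/2}/2$, the two values of $M_k$ satisfy
\begin{equation}\label{eq:gap}
M_k^+-M_k^-\ge cn^{-k/2}\quad\text{for all large }h .
\end{equation}

Let $d(\sigma,\tau)$ be the distance in $\T$. Grouping pairs by their last common ancestor gives
\begin{equation}\label{eq:pairs}
\sum_{\sigma,\tau}\Lambda^{d(\sigma,\tau)}\le C\sum_{j=0}^hm^j(m\Lambda)^{2(h-j)}\le C(m\Lambda)^{2h}.
\end{equation}
So $E_\pm T^2\le n+C\epsilon^2(m\Lambda)^{2h}\le Cn$. That is, $s\le Cn^{-1/2}$ in both populations.

To account for the identities $X_\tau$, relabel $V$ by a uniformly random permutation. This does not change $M_k$, $s$ or $F$. The probability that some individual is sampled twice is at most $2^{k-1}n^2/N$. Choose $N$, the same for both populations, so that this is at most $1/12$. When there is no repeat, the observed labels form a uniformly random injection of $\T$ into $V$, independent of the signs. The degrees are constant. So the two laws of the complete data are within $1/6+2/12=1/3$ in total variation.

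No value of $\tilde M$ is at distance less than $(M_k^+-M_k^-)/2$ from both $M_k^+$ and $M_k^-$. The two probabilities of an error of at least this size therefore sum to at least $2/3$. One of them is at least $1/3$, and the same is then true for some fixed labeling. By \eqref{eq:gap}, this error is at least $cs^k$.
\end{proof}

\section{Proofs of Theorem \ref{thm:law}, Corollary \ref{cor} and Theorem \ref{thm:two}}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:law}(a)}]
The class is contained in one for which Proposition \ref{prop} holds with $k=2$. So all results of Appendix A are available, and in addition $|\lambda_2|\le m^{-1/2}$. We first show that
\begin{equation}\label{eq:seed}
\|\phi_\ell\|_2^2\le Cs_\ell^2/(\ell+1).
\end{equation}
By the spectral theorem, it suffices to show that
\[
(\ell+1)\,m^\ell\psi_\ell(\lambda)^2\le C\sum_{t\le\ell}m^t\psi_t(\lambda)^2\quad\text{for }|\lambda|\le m^{-1/2}.
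\]
If $|\lambda|\le\rho$, then the left side is bounded and the sum is at least one. If $|\lambda|>\rho$, then $c|\lambda|^t\le|\psi_t(\lambda)|\le C|\lambda|^t$, and $(m\lambda^2)^t$ is nonincreasing in $t$. This proves \eqref{eq:seed}.

Take any sequence of populations in the class. Let $j=\lfloor\sqrt h\rfloor$, and let $\mathcal{F}_j$ be generated by the waves up to $j$. Then
\[
S_h=E(S_h\mid\mathcal{F}_j)+\sum_{|\sigma|=j}m^{-j}\big(S_{\sigma,h-j}-\phi_{h-j}(X_\sigma)\big).
\]
By \eqref{eq:mart}, \eqref{eq:scale} and \eqref{eq:seed}, the first term has second moment at most $C(j+1)s_h^2/(h-j+1)=o(s_h^2)$.

Given $\mathcal{F}_j$, the summands in the second term are independent and centered. Their total conditional variance is $\Gamma=m^{-2j}\sum_{|\sigma|=j}f(X_\sigma)$, where $f(x)=\mathrm{var}(S_{h-j}\mid X_0=x)$. We have $E\Gamma=ES_h^2-o(s_h^2)$. Lemma \ref{lem:mom} gives $\|f\|_2\le Cm^js_h^2$. By \eqref{eq:wave} and $|\lambda_2|\le m^{-1/2}$,
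\[
\mathrm{var}(\Gamma)\le m^{-2j}(j+1)m^{-j}\|f\|_2^2\le C(j+1)m^{-j}s_h^4 .
\]
So $\Gamma/ES_h^2\to1$ in probability. The sum of the conditional third absolute moments has expectation at most $Cm^{-2j}s_{h-j}^3\le Cm^{-j/2}s_h^3$. The Berry-Esseen inequality, applied conditionally on $\mathcal{F}_j$, now shows that $S_h/(ES_h^2)^{1/2}\to N(0,1)$ in distribution.

By \eqref{eq:ratio}, \eqref{eq:lin} and $\bar\omega\to1$, the same limit holds for $(\hat\mu-\mu)/s$. The limit is continuous and the sequence of populations was arbitrary, so the convergence is uniform in $t$ and over the class. The claim about $\hat F$ follows from Theorem \ref{thm:moments}(a) with $k=2$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:law}(b)}]
Choose $k\ge3$ with $\Lambda_k<\Lambda$, and suppose that $B\ge2^k$. Take the two populations of Appendix \ref{app:lower}, with distribution functions $F^\pm$. They have the same value of $s$, and $s\le Cn^{-1/2}$. Lemma \ref{lem:mom} applies to them with $\beta=0$, so $\sqrt n(\hat\mu-\mu)$ has bounded moments of order $2k$ in both.

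Suppose that $\sup_t|F^+(t)-F^-(t)|\to0$ along a subsequence. Along a further subsequence, the two laws of $\sqrt n(\hat\mu-\mu)$ have a common weak limit. By uniform integrability, their $k$th moments have a common limit as well. This contradicts \eqref{eq:gap}. Hence $\sup_t|F^+(t)-F^-(t)|\ge2c$ for some $c>0$ and all large $h$. The two laws of the data are within $1/3$ in total variation, so the last paragraph of Appendix \ref{app:lower} applies with $F$ in place of $M_k$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor}}]
The first claim follows from Theorem \ref{thm:law}(a), because $\hat M_2/s^2\to1$ uniformly in probability. For even $k$ we have $M_k\ge s^k$, so $\hat M_k/M_k\to1$ uniformly in probability. For every $t\in(0,1)$, Markov's inequality then bounds the probability of noncoverage by $\alpha/(1-t)+o(1)$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:two}}]
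Take the populations of Appendix \ref{app:lower} with $k=2$. Then $\nu_-$ is the point mass at zero, so the signs are independent and fair under $\mathbb{P}_-$. The measure $\nu_+$ is uniform on $\{-1,1\}$, so the design effect under $y_+$ is
\[
1+\frac{\epsilon^2}{n}\sum_{\sigma\ne\tau}\Lambda^{d(\sigma,\tau)} .
\]
The sum is of order $(m\Lambda)^{2h}$. The upper bound is \eqref{eq:pairs}, and the pairs of leaves give the lower bound. We can therefore choose a rational $\epsilon$ with $\epsilon\gamma^h\le C$ such that the design effect tends to $A$.

Let $(c_\tau)$ and $(c'_\tau)$ be independent copies of the colors under $y_+$. Then
\[
E_-\Big(\frac{d\mathbb{P}_+}{d\mathbb{P}_-}\Big)^2=E\prod_\tau(1+\epsilon^2c_\tau c'_\tau)\le E\exp\Big(\epsilon^2\sum_\tau c_\tau c'_\tau\Big).
\]
The products $c_\tau c'_\tau$ form a centered two-state Markov process on $\T$ with second eigenvalue $\Lambda^2$. As in \eqref{eq:mart}, their sum is a sum of martingale differences. There are $m^t$ differences in wave $t$, and each is bounded by $C(m\Lambda^2)^{h-t}$. Since $m\Lambda^4>1$, the squares of these bounds sum to at most $C(m\Lambda^2)^{2h}=C\gamma^{4h}$. By Hoeffding's lemma, the last expectation is at most $\exp(C\epsilon^4\gamma^{4h})\le C$.

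The Cauchy-Schwarz inequality now gives $\mathbb{P}_+(\mathcal{E})\le C\,\mathbb{P}_-(\mathcal{E})^{1/2}$ for every event $\mathcal{E}$. The degrees are the same constants in both populations. So if $4n\tilde M\to1$ in probability under $y_-$, then the same holds under $y_+$, where $4nM_2\to A$.
\end{proof}

\end{document}
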